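# Lipschitz Triviality of Feasible Sets of Difference-of-Convex Stochastic Programs with Complementarity Constraints under a Mangasarian–Fromovitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider one stage stochastic programs with complementarity constraints over a compact convex set with nonempty interior, whose integrands are differences of convex functions. Probability measures are compared through the expected values of the convex parts, uniformly near that set. No derivatives are compared. Under a Mangasarian–Fromovitz condition on the subdifferentials of the convex parts, we prove that the feasible sets of all nearby measures are images of the true feasible set under uniformly bi-Lipschitz homeomorphisms, which depend Lipschitz continuously on the measure. The condition is exact in the following sense: if it fails, arbitrarily small changes of the convex parts produce feasible sets with different Euler characteristics. The main tool is an implicit function theorem for linear combinations of convex functions, in which the functions themselves are the parameter. Under the same condition we obtain Lipschitz feasible selections, a uniform error bound, stability of lower level sets at nonstationary levels, and topological consistency of sample average approximation.

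**Keywords** SMPEC · Topological stability · Difference of convex functions · Implicit function theorem · Empirical probability measure

## 1 Introduction

A one stage stochastic mathematical program with equilibrium constraints (SMPEC) imposes a complementarity relation on the expected values of two random mappings. The model was studied by Birbil et al. [1], and [2] treats its deterministic counterpart. The expectations can seldom be evaluated, so one solves a problem in which the true probability measure $P$ has been replaced by another measure $Q$.

Liu, Xu and Lin [3] analyzed this replacement for continuously differentiable integrands. Assuming an error bound that is uniform in $Q$, they showed that the feasible set $\mathcal F(Q)$ is Lipschitz continuous in the Hausdorff distance, and they deduced stability of the optimal value. They also showed that limits of M-stationary pairs are M-stationary.

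Closeness in the Hausdorff distance does not make the perturbed problem a faithful copy of the true one. In Example 4.1 below, the uniform error bound holds, the true feasible set is connected and there is a single local minimizer. Yet, with probability one, every sample average approximation (SAA) has a disconnected feasible set and a spurious local minimizer. This paper asks when the whole family $\mathcal F(Q)$ is a Lipschitz deformation of one fixed set.

For smooth equalities and inequalities, Guddat et al. [4] proved that a compact feasible set keeps its homeomorphism type under $C^1$ perturbations iff the Mangasarian–Fromovitz constraint qualification holds. For smooth complementarity constraints, Jongen et al. [5] introduced a Mangasarian–Fromovitz condition (MFC) and proved stability under a stronger version of it. The stronger version provides a subspace on which Clarke's inverse function theorem [6] applies; see also [7].

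These results leave three difficulties in the stochastic setting.

- Integrands such as recourse costs have kinks, and then derivatives need not converge uniformly. Moving an atom of $P$ by an arbitrarily small amount changes the derivative of $\mathbb E_P|z-\xi|$ by a fixed amount somewhere. See [8] for additional hypotheses under which sample averages do converge in the Lipschitz norm.
- An expected value may have infinitely many pieces, and the number of pieces of a sample average grows with the sample. The constants must not depend on this number.
- The parameter $Q$ is infinite dimensional, so Lipschitz dependence on it cannot be obtained by adding finitely many variables.

We resolve these difficulties for integrands that are differences of convex (DC) functions, with decisions in a compact convex set with nonempty interior. Theorem 3.2 shows that, under a subdifferential form of MFC, there are homeomorphisms $h_Q$ of $\mathbb R^n$, for all $Q$ near $P$, such that

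$$h_Q(\mathcal F(P))=\mathcal F(Q),\qquad \operatorname{Lip}h_Q,\ \operatorname{Lip}h_Q^{-1}\le C,\qquad \sup_z\|h_Q(z)-h_{Q'}(z)\|\le C\mathscr D(Q,Q').$$

Here $\mathscr D$ compares only the expected values of the convex parts. Theorem 3.3 shows that, if all small perturbations of the convex parts are admitted, the same condition is necessary even for the Euler characteristic to be stable.

Our rank condition is of the quasidifferential type that Dolgopolik [9] used to obtain metric regularity. Under Clarke's rank condition, Arutyunov et al. [10] obtained continuous selections of solutions of Lipschitz equations. Lipschitz parametrizations are classical for mappings with convex values [11, Chap. 9]. To our knowledge, a Lipschitz trivialization of nonconvex DC systems with respect to the data is new. Its proof cuts the ranges of the subdifferentials by half-spaces, in the spirit of cutting plane methods, and glues the charts that belong to the smaller ranges. Proving a nonsmooth fibration theorem by induction and gluing has a precedent in Perelman's work [12], where the conclusion is topological.

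Section 2 collects the tools. Section 3 contains the implicit function theorem, the stability theorem, its converse and its consequences. Section 4 treats empirical measures, and Sect. 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball, $\mathcal N_Z$ for the normal cone of a convex set $Z$, and $\operatorname{Lip}u$ for the Lipschitz constant of $u$. Minima and positive parts of vectors are taken componentwise. The support function of a compact convex set $\Omega$ is $\psi_\Omega(x):=\max_{p\in\Omega}p^Tx$.

We use the following facts about finite convex functions on an open convex set $O$; see [13, Theorems 10.6, 10.8 and 24.5].

- **(C1)** A uniformly bounded family is equi-Lipschitz on compact subsets of $O$. Convergence to a finite convex function on a dense subset of $O$ implies uniform convergence on compact subsets.
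- **(C2)** If $c_k\to c$ pointwise and $x_k\to x\in O$, then for each $\epsilon>0$ we have $\partial c_k(x_k)\subset\partial c(x)+\epsilon\mathcal B$ for all large $k$.

The subgradient inequality also gives:

- **(C3)** A finite convex function $c$ on $\mathbb R^n$ has all its subgradients in $\Omega$ iff $c(x+y)\le c(x)+\psi_\Omega(y)$ for all $x,y$.

Let $T$ be a set with a pseudo metric $\mathrm d$, which may take the value $+\infty$.

**Definition 2.1** Mappings $u_\tau:\mathbb R^n\to\mathbb R^d$, $\tau\in T$, form a *Lipschitz family* iff, for some $C\ge1$,

$$\|u_\tau(x)-u_{\tau'}(x')\|\le C\big(\|x-x'\|+\mathrm d(\tau,\tau')\big)\quad\text{for all }x,x',\tau,\tau'.$$

They form a *bi-Lipschitz family* iff in addition $d=n$ and $\|u_\tau(x)-u_\tau(x')\|\ge C^{-1}\|x-x'\|$. A family is *trivial* iff it consists of the first $d$ components of a bi-Lipschitz family.

A member of a bi-Lipschitz family has closed range, and its range is open by invariance of domain. It is therefore a homeomorphism of $\mathbb R^n$. Compositions of bi-Lipschitz families are bi-Lipschitz families. So are inverses, since $\|u_\tau^{-1}(y)-u_{\tau'}^{-1}(y)\|\le C^2\mathrm d(\tau,\tau')$.

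The following lemma combines small translations carried out in different charts.

**Lemma 2.1** *Let $\varphi^1,\dots,\varphi^J$ be bi-Lipschitz families over $T$ with a common constant $C$, and let $K:=2JC^{2J}$. Let $e^1,\dots,e^J$ be Lipschitz families of mappings $\mathbb R^n\to\mathbb R^n$ with $\operatorname{Lip}e^j_\tau\le1/K$. For $x\in\mathbb R^n$ put*

$$x_0:=x,\qquad x_j:=(\varphi^j_\tau)^{-1}\big(\varphi^j_\tau(x_{j-1})+e^j_\tau(x)\big),\qquad h_\tau(x):=x_J.\tag{1}$$

*Then $h$ is a bi-Lipschitz family, and $\|x_j-x\|\le K\max_i\|e^i_\tau(x)\|$ for all $j$.*

*Proof* The family $h$ is Lipschitz, because it is obtained from Lipschitz families by sums and compositions. The last assertion follows from $\|x_j-x_{j-1}\|\le C\|e^j_\tau(x)\|$. For two starting points $x,x'$ we have

$$\|x_j-x_j'\|\ge C^{-2}\|x_{j-1}-x_{j-1}'\|-K^{-1}\|x-x'\|.$$

Hence $\|x_J-x_J'\|\ge(C^{-2J}-J/K)\|x-x'\|=\frac12C^{-2J}\|x-x'\|$. □

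Finally, we recall integration with respect to the Euler characteristic $\chi$; see [14, Sects. I.7–I.8] and [15]. Call a finite union of compact convex sets *polyconvex*. On the linear span of the indicator functions of nonempty compact convex sets, there is a unique linear functional $\int\cdot\,d\chi$ that gives each of these functions the value 1. Its value on the indicator function of a polyconvex set is the usual, homotopy invariant, Euler characteristic of that set. If $W\subset\mathbb R^n\times\mathbb R^\nu$ is polyconvex, then

$$\int\chi\big(\{u:(z,u)\in W\}\big)\,d\chi(z)=\chi(W)=\int\chi\big(\{z:(z,u)\in W\}\big)\,d\chi(u).\tag{2}$$

Indeed, (2) is clear for convex $W$ and extends by linearity.

## 3 Sensitivity Analysis

The problem under study is

$$\begin{array}{ll}\min&\mathbb E_Q[f(z,\xi)]\\ \text{s.t.}&z\in Z,\quad\mathbb E_Q[g(z,\xi)]\le0,\\ &0\le\mathbb E_Q[G(z,\xi)]\perp\mathbb E_Q[H(z,\xi)]\ge0,\end{array}\tag{3}$$

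where $G,H$ take values in $\mathbb R^m$ and $g$ takes values in $\mathbb R^\ell$. The true problem corresponds to $Q=P$. Put $F:=(G,H,g)$ and $\nu:=2m+\ell$. The following assumption is in force for the rest of the paper.

**Assumption 3.1** *The set $Z\subset\mathbb R^n$ is compact and convex with nonempty interior. Decompositions $f=f^+-f^-$ and $F=F^+-F^-$ are given, in which $f^\pm$ and the components of $F^\pm$ are finite and convex in $z\in\mathbb R^n$ and measurable in $\xi$.*

We consider only probability measures under which these *convex parts* are integrable for each $z$. A subscript $Q$ denotes the expected value. Define

$$\mathscr D(Q,Q'):=\max_\phi\ \sup_{z\in Z+\mathcal B}|\phi_Q(z)-\phi_{Q'}(z)|,$$

where $\phi$ runs over the convex parts. This is a pseudo metric of the kind used in [3, 16], except that it is applied to the convex parts separately and on a neighborhood of $Z$. If the convex parts are Lipschitz in $\xi$, uniformly on $Z+\mathcal B$, then $\mathscr D$ is bounded by a multiple of the Kantorovich distance. Integrands with $\kappa$-Lipschitz gradients are covered by taking $\frac\kappa2\|z\|^2$ as the second convex part.

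It is convenient to work with the expected values directly. A *datum* is a pair $\mathbf F=(F^+,F^-)$ of mappings $\mathbb R^n\to\mathbb R^\nu$ with convex components, and we write $F:=F^+-F^-$. The distance between data is

$$\mathrm d(\mathbf F,\bar{\mathbf F}):=\max_{l,\pm}\ \sup_{Z+\mathcal B}|F_l^\pm-\bar F_l^\pm|.$$

The feasible set of a datum is $\mathcal F(\mathbf F):=\{z\in Z:F(z)\in\mathcal K\}$, where

$$\mathcal K:=\{y=(y^G,y^H,y^g)\in\mathbb R^\nu:0\le y^G\perp y^H\ge0,\ y^g\le0\}.$$

A measure $Q$ gives the datum $\mathbf F_Q:=(F_Q^+,F_Q^-)$ and the feasible set $\mathcal F(Q):=\mathcal F(\mathbf F_Q)$. Clearly $\mathrm d(\mathbf F_Q,\mathbf F_{Q'})\le\mathscr D(Q,Q')$.

For $y\in\mathcal K$, the cone of multipliers of C-type is

$$\mathcal M(y):=\{\lambda\in\mathbb R^\nu:\lambda_ly_l=0\ \forall l,\quad\lambda_i^G\lambda_i^H\ge0\ \forall i,\quad\lambda^g\ge0\}.$$

**Definition 3.1** A datum $\mathbf F$ satisfies *MFC* iff, for every $z\in\mathcal F(\mathbf F)$ and every nonzero $\lambda\in\mathcal M(F(z))$,

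$$0\notin\sum_{l=1}^\nu\lambda_l\big(\partial F_l^+(z)-\partial F_l^-(z)\big)+\mathcal N_Z(z).\tag{4}$$

The difference of two sets in (4) is the set of differences of their elements. For differentiable convex parts, $\ell=0$ and $z$ in the interior of $Z$, this is the condition of [5].

### 3.1 An Implicit Function Theorem

Fix a matrix $\Lambda\in\mathbb R^{d\times q}$. Let $\Omega=(\Omega_1,\dots,\Omega_q)$ be a tuple of nonempty compact convex subsets of $\mathbb R^n$. We call $\Omega$ *regular* iff

$$\operatorname{rank}\big(\Lambda[p_1,\dots,p_q]^T\big)=d\quad\text{for all }p_1\in\Omega_1,\dots,p_q\in\Omega_q.$$

Let $\mathcal C(\Omega)$ be the set of all mappings $c:\mathbb R^n\to\mathbb R^q$ whose components are convex and satisfy $\partial c_i(x)\subset\Omega_i$ for all $x$. This is a convex set. We equip it with the possibly infinite distance $\mathrm d(c,c'):=\max_i\sup_{\mathbb R^n}|c_i-c_i'|$. We write $\Omega^\epsilon$ for the tuple of sets $\Omega_i+\epsilon\mathcal B$.

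**Theorem 3.1** *If $\Omega$ is regular, then the family of mappings $\Lambda c$, $c\in\mathcal C(\Omega)$, is trivial.*

*Proof* Call a tuple $\Omega$ *good* iff the family $\Lambda c$ is trivial over $\mathcal C(\Omega^\epsilon)$ for some $\epsilon>0$. We show that every regular tuple is good.

Order the tuples by componentwise inclusion. The intersection $\Omega$ of a chain of tuples that are not good is not good, because by compactness $\Omega^{\epsilon/2}$ contains a member of the chain for every $\epsilon>0$. A tuple contained in a regular tuple is regular. By Zorn's lemma, it therefore suffices to prove that a regular tuple $\Omega$ is good if all strictly smaller tuples are good.

*Step 1: Cuts.* Choose $a_i$ in the relative interior of $\Omega_i$ and let $V_i:=\operatorname{span}(\Omega_i-a_i)$. Choose $\sigma>0$ such that $a_i+2\sigma v\in\Omega_i$ for all $i$ and all unit vectors $v\in V_i$. Choose $L$ such that $\Omega_i+\mathcal B\subset a_i+L\mathcal B$ for all $i$.

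Let $S_i$ be a finite set of unit vectors of $V_i$ such that each unit vector of $V_i$ is within $\sigma/L$ of one of them. It is empty if $V_i=\{0\}$. Number the pairs $(i,v)$ with $v\in S_i$ by $j=1,\dots,J$. For $j=(i,v)$, put

$$E_j:=\{p:(p-a_i)^Tv\le\sigma\},$$

and let $\Omega(j)$ be obtained from $\Omega$ by replacing $\Omega_i$ with $\Omega_i\cap E_j$. This set contains $a_i$ but not $a_i+2\sigma v$, so $\Omega(j)$ is good. Fix $\epsilon_0\in(0,1]$ such that $\Lambda c$ is trivial over each of the sets $\mathcal C_j:=\mathcal C(\Omega(j)^{\epsilon_0})$.

Now choose $\epsilon\in(0,\epsilon_0]$ so small that:

- (a) $\Omega_i^\epsilon\cap E_j\subset(\Omega_i\cap E_j)+\epsilon_0\mathcal B$ for all $j=(i,v)$;
- (b) $\Lambda c$ is trivial over $\mathcal C_0:=\mathcal C(a_1+\epsilon\mathcal B,\dots,a_q+\epsilon\mathcal B)$.

Property (a) holds for small $\epsilon$ by compactness. For (b), complete the surjective matrix $A:=\Lambda[a_1,\dots,a_q]^T$ to a nonsingular matrix by a block of rows $A'$. For $c\in\mathcal C_0$ we have $\operatorname{Lip}(\Lambda c-A)\le\sqrt q\|\Lambda\|\epsilon$. Hence $x\mapsto(\Lambda c(x),A'x)$ is a bi-Lipschitz family for small $\epsilon$. Note that $\mathcal C_0\subset\mathcal C_j$ for all $j$.

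We shall prove triviality over $T:=\mathcal C(\Omega^\epsilon)$. If $J=0$, this is (b), so let $J\ge1$. For $c\in T$ write $\bar c_i(x):=c_i(x)-a_i^Tx$. This function is $L$-Lipschitz, and it is $\epsilon$-Lipschitz along $V_i^\perp$.

For $j=(i,v)$, let $T_j$ consist of those $c\in T$ for which $\lim_{t\to\infty}\bar c_i(tv)/t\le\sigma$. For such $c$, all subgradients of $c_i$ lie in $E_j$. Thus $T_j\subset\mathcal C_j$ by (a), and the family is trivial over $T_j$. Two mappings at finite distance belong to the same sets $T_j$. The pieces of the finite partition generated by these sets are therefore at infinite distance from one another, and they can be treated separately. It remains to treat $T_0:=T\setminus\bigcup_jT_j$.

*Step 2: A nearly affine mapping.* For $c\in T_0$ and $j=(i,v)$, define

$$r^j(x):=\sup_{t\ge0}\{\bar c_i(x)+\sigma t-\bar c_i(x+tv)\},\qquad r(x):=\max_jr^j(x).$$

We suppress the dependence on $c$. These functions are nonnegative, and they are finite because $c\notin T_j$. They are $2L$-Lipschitz in $x$ and $2$-Lipschitz in $c$. Next put

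$$\bar b_i(x):=\inf_{w\in V_i}\bar c_i(x+w),\qquad b_i(x):=\bar b_i(x)+a_i^Tx.$$

Given $0\ne w\in V_i$, set $t:=\|w\|$ and choose $v\in S_i$ with $\|w-tv\|\le\sigma t/L$. Then

$$\bar c_i(x+w)\ge\bar c_i(x+tv)-\sigma t\ge\bar c_i(x)-r(x).$$

Consequently

$$0\le c_i-b_i\le r.\tag{5}$$

The function $\bar b_i$ is finite and convex, constant along $V_i$, and $\epsilon$-Lipschitz along $V_i^\perp$. Hence $b\in\mathcal C_0$. The assignment $c\mapsto b$ is nonexpansive, so $\Lambda b$ is a trivial family over $T_0$.

*Step 3: Charts on the sets $\{r^j>0\}$.* For $j=(i,v)$, let $c^j$ be obtained from $c$ by replacing its $i$th component with

$$c_i^j(x):=a_i^Tx+\inf_{t\ge0}\{\bar c_i(x-tv)+\sigma t\}.$$

This function is convex and lies between $b_i$ and $c_i$. By (C3), its subgradients belong to $\Omega_i^\epsilon$. They also belong to $E_j$, because $c^j_i(x+sv)\le c^j_i(x)+s(a_i^Tv+\sigma)$ for $s\ge0$. Thus $c^j\in\mathcal C_j$, and the assignment $c\mapsto c^j$ is nonexpansive.

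Suppose that $r^j(x)>0$. Then the convex function $t\mapsto\bar c_i(x+tv)-\sigma t$ is smaller at some $t>0$ than at $0$. Its values for $t<0$ are therefore at least its value at $0$, and so $c^j(x)=c(x)$.

For $s\in[0,1]$, put $\Phi^s:=\Lambda((1-s)c+sb)$. The mapping $(1-s)c^j+sb$ belongs to $\mathcal C_j$ and depends nonexpansively on $c$. Triviality over $\mathcal C_j$ gives bi-Lipschitz families $\varphi^{j,s}$ over $T_0$, with a constant independent of $j$ and $s$, such that

$$\text{the first $d$ components of $\varphi^{j,s}$ coincide with $\Phi^s$ on }\{r^j>0\}.\tag{6}$$

Let $K$ be the corresponding constant of Lemma 2.1.

*Step 4: Gluing.* Define

$$w^j:=(2r^j-r)_+,\qquad w:=\sum_jw^j,\qquad\theta^j:=\frac{w^j}{w}\,\Lambda(b-c),$$

with $\theta^j:=0$ where $w=0$. We have $w\ge r$. By (5), $\|\Lambda(b-c)\|\le C_0r\le C_0w$, where $C_0:=\sqrt q\|\Lambda\|$. The function $(\alpha,\beta,w)\mapsto\alpha\beta/w$ has bounded derivative on the convex cone $\{0\le\alpha\le w,\ \|\beta\|\le C_0w,\ w>0\}$ and tends to zero at its vertex. Hence each $\theta^j$ is a Lipschitz family over $T_0$. Moreover,

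$$\|\theta^j\|\le C_0r,\qquad\sum_j\theta^j=\Lambda(b-c).$$

Choose an integer $k\ge8LKC_0$ such that $\operatorname{Lip}\theta^j\le k/K$ for all $j$ and $c$. For $s\in\{0,1/k,\dots,1-1/k\}$, apply Lemma 2.1 to $\varphi^{j,s}$ and $e^j:=(\theta^j/k,0)$. This gives a bi-Lipschitz family $h^s$. All the points in (1) lie within $r(x)/(8L)$ of $x$.

If $\theta^j(x)\ne0$, then $r^j(x)>r(x)/2>0$. Since $r^j$ is $2L$-Lipschitz, it is positive at both $x_{j-1}$ and $x_j$. By (6),

$$\Phi^s(x_j)=\Phi^s(x_{j-1})+\theta^j(x)/k.$$

This also holds if $\theta^j(x)=0$, because then $x_j=x_{j-1}$. Summing over $j$ yields $\Phi^s\circ h^s=\Phi^{s+1/k}$. Therefore

$$(\Lambda c)\circ h^0\circ h^{1/k}\circ\dots\circ h^{1-1/k}=\Lambda b.$$

The right side is trivial over $T_0$, and hence so is $\Lambda c$. □

If all the matrices $\Lambda[p_1,\dots,p_q]^T$ were injective on one $d$-dimensional subspace, Theorem 3.1 would follow from Clarke's argument. Izmailov [17] showed that a convex family of surjective matrices need not admit such a subspace. The same happens in our setting.

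**Example 3.1** Let $\phi:\mathbb R\to\mathbb R$ be convex, with slopes filling $[1/4,6]$. Consider

$$x\mapsto\big(x_2+\phi(x_1)-x_3-\phi(x_2),\ \ x_3+\phi(x_2)-x_1-\phi(x_3)\big).$$

The associated matrices have rows $(t_1,1-t_2,-1)$ and $(-1,t_2,1-t_3)$, with $t\in[1/4,6]^3$. The cross product of the rows is

$$\kappa(t)=(1-t_3+t_2t_3,\ \ 1-t_1+t_3t_1,\ \ 1-t_2+t_1t_2).$$

It never vanishes, since $\kappa_2+t_1\kappa_1=1+t_1t_2t_3$. So Theorem 3.1 applies. However, the values of $\kappa$ at the three cyclic shifts of $(41/8,1/4,1/4)$ add up to zero. By connectedness, every linear functional vanishes at some $\kappa(t)$. Hence there is no plane on which all the matrices are injective.

### 3.2 Stability of the Feasible Set

We come to the main result.

**Theorem 3.2** *Let the datum $\bar{\mathbf F}$ satisfy MFC. Then there exist $\delta>0$ and a bi-Lipschitz family $h_{\mathbf F}:\mathbb R^n\to\mathbb R^n$ over $T:=\{\mathbf F:\mathrm d(\mathbf F,\bar{\mathbf F})\le\delta\}$ such that $h_{\bar{\mathbf F}}$ is the identity and*

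$$h_{\mathbf F}\big(\mathcal F(\bar{\mathbf F})\big)=\mathcal F(\mathbf F),\quad\forall\mathbf F\in T.$$

*These feasible sets, if nonempty, are Lipschitz manifolds of dimension $n-m$, possibly with boundary.*

*Proof* Take $\delta\le1$. We shall decrease it finitely many times. In this proof, $F(z)$ stands for the value of $F$ at the projection of $z$ onto $Z+\frac12\mathcal B$. This does not affect the feasible sets, and by (C1) it makes $F$ a Lipschitz family over $T$.

Let $\gamma_Z$ be the gauge of $Z$ about an interior point, minus 1. Then $\gamma_Z$ is convex and $Z=\{\gamma_Z\le0\}$. Where $\gamma_Z(z)=0$, we have $\partial\gamma_Z(z)\subset\mathcal N_Z(z)\setminus\{0\}$. For $x=(z,y)\in\mathbb R^{n+\nu}$, put

$$\Psi_{\mathbf F}(x):=\big(F(z)-y,\ \min\{y^G,y^H\}\big),\qquad\gamma(x):=\max\{\gamma_Z(z),y_1^g,\dots,y_\ell^g\}.$$

The set $\{\Psi_{\mathbf F}=0,\ \gamma\le0\}$ is the graph of $F$ over $\mathcal F(\mathbf F)$.

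*Step 1: Regularity.* Let $\bar z\in\mathcal F(\bar{\mathbf F})$, $\bar y:=\bar F(\bar z)$ and $\bar x:=(\bar z,\bar y)$. Suppose first that $\gamma(\bar x)=0$. Near $\bar x$ we can write $(\Psi_{\mathbf F},\gamma)=\Lambda c_{\mathbf F}$, where $\Lambda$ is a fixed matrix and $c_{\mathbf F}$ has the convex components

$$F_l^+(z)-y_l,\qquad F_l^-(z),\qquad\max\{-y_i^G,-y_i^H\},\qquad\gamma(x).$$

Let $\Omega$ be the tuple of their subdifferentials at $\bar x$, for $\mathbf F=\bar{\mathbf F}$. We claim that $\Omega$ is regular. With $\mathbf e$ denoting coordinate vectors of $\mathbb R^\nu$, each matrix in question has the rows

$$(a_l,-\mathbf e_l),\qquad\big(0,(1-t_i)\mathbf e_i^G+t_i\mathbf e_i^H\big),\qquad\Big(\pi_0\zeta,\sum_{j=1}^\ell\pi_j\mathbf e_j^g\Big).$$

The quantities in these rows satisfy the following conditions:

- $a_l\in\partial\bar F_l^+(\bar z)-\partial\bar F_l^-(\bar z)$ and $\zeta\in\partial\gamma_Z(\bar z)$;
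- $t_i\in[0,1]$, with $t_i=1$ if $\bar y_i^G>0$ and $t_i=0$ if $\bar y_i^H>0$;
- $(\pi_0,\dots,\pi_\ell)$ is a probability vector supported on the terms that are active in $\gamma(\bar x)$.

Suppose that a combination of these rows with coefficients $(\lambda,\alpha,\beta)$ vanishes. We may assume $\beta\ge0$. Then

$$\lambda_i^G=\alpha_i(1-t_i),\qquad\lambda_i^H=\alpha_it_i,\qquad\lambda_j^g=\beta\pi_j,\qquad\sum_l\lambda_la_l+\beta\pi_0\zeta=0.$$

Thus $\lambda\in\mathcal M(\bar y)$ and $\beta\pi_0\zeta\in\mathcal N_Z(\bar z)$, and MFC gives $\lambda=0$. It follows that $\alpha=0$. Since $\zeta\ne0$ when $\pi_0>0$, it also follows that $\beta=0$. This proves the claim.

If $\gamma(\bar x)<0$, we omit the component $\gamma$, and the same argument applies.

*Step 2: Local charts.* By compactness, $\Omega^\epsilon$ is regular for some $\epsilon>0$. By (C2), there is a closed ball $B$ about $\bar x$, of radius at most $1/2$, such that $\partial(c_{\mathbf F})_i(x)\subset\Omega_i^\epsilon$ for all $x\in B$ and $\mathbf F\in T$, once $\delta$ is small. If $\gamma(\bar x)<0$, we also require $\gamma<0$ on $B$. Define

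$$(\tilde c_{\mathbf F})_i(x):=\min_{x'\in B}\big\{(c_{\mathbf F})_i(x')+\psi_{\Omega_i^\epsilon}(x-x')\big\}.$$

These functions are finite and convex, and $\tilde c_{\mathbf F}\in\mathcal C(\Omega^\epsilon)$ by (C3). The subgradient inequality at $x$ shows that $\tilde c_{\mathbf F}(x)=c_{\mathbf F}(x)$ for $x\in B$. The assignment $\mathbf F\mapsto\tilde c_{\mathbf F}$ is nonexpansive.

Theorem 3.1 now gives a bi-Lipschitz family $\varphi_{\mathbf F}$ on $\mathbb R^{n+\nu}$. On $B$, its leading components are $(\Psi_{\mathbf F},\gamma)$ if $\gamma(\bar x)=0$, and $\Psi_{\mathbf F}$ otherwise. In the chart $\varphi_{\bar{\mathbf F}}$, the graph of $\bar F$ over $\mathcal F(\bar{\mathbf F})$ is locally a half-space or a subspace of dimension $n-m$. This proves the manifold assertion for $\bar{\mathbf F}$.

*Step 3: Gluing.* By compactness, we can choose finitely many such balls $B^j$ with charts $\varphi^j$, and open sets $O_j\subset\mathbb R^n$ covering $\mathcal F(\bar{\mathbf F})$, with the following property: for $z\in O_j$, the point $(z,\bar F(z))$ lies in the ball concentric with $B^j$ of half the radius. Choose Lipschitz functions $\eta_j\ge0$ supported in $O_j$ such that $\eta:=\sum_j\eta_j$ is at most 1 and equals 1 on an open set $O\supset\mathcal F(\bar{\mathbf F})$.

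On the compact set $Z\setminus O$, the distance from $\bar F(z)$ to $\mathcal K$ is bounded away from zero. Hence, for small $\delta$,

$$\text{no mapping within $\delta$ of $\bar F$ in each component takes a point of $Z\setminus O$ into }\mathcal K.\tag{7}$$

If $\mathcal F(\bar{\mathbf F})$ is empty, then (7) with $O=\emptyset$ finishes the proof.

Otherwise put $\mathbf F^s:=(1-s)\bar{\mathbf F}+s\mathbf F\in T$. The charts $\varphi^j_{\mathbf F^s}$ are bi-Lipschitz families in $\mathbf F$, with a constant independent of $s\in[0,1]$. Let $K$ be as in Lemma 2.1. Choose an integer $k$ so large that the Lipschitz families

$$e^j_{\mathbf F}(z,y):=\big(k^{-1}\eta_j(z)(F-\bar F)(z),\ 0\big)\in\mathbb R^\nu\times\mathbb R^n$$

satisfy $\operatorname{Lip}e_{\mathbf F}^j\le1/K$. For $s\in\{0,1/k,\dots,1-1/k\}$, the lemma gives a bi-Lipschitz family $\hat h^s$ on $\mathbb R^{n+\nu}$.

Let $\tilde F:=F^s+k^{-1}\eta\,(F-\bar F)$, and start the recursion (1) at $x=(z,\tilde F(z))$. All the points $x_0,\dots,x_J$ lie within $(1+K)\sqrt\nu\,\delta$ of $(z,\bar F(z))$. For small $\delta$, they therefore lie in $B^j$ whenever $\eta_j(z)\ne0$. If $\eta_j(z)=0$, then $x_j=x_{j-1}$. In both cases, the $j$th move adds $k^{-1}\eta_j(z)(F-\bar F)(z)$ to the first block of $\Psi_{\mathbf F^s}$, leaves its second block unchanged, and preserves the sign of $\gamma$. Consequently

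$$\Psi_{\mathbf F^s}(\hat h^s(x))=\big(0,\ \min\{\tilde G(z),\tilde H(z)\}\big),\qquad\gamma(\hat h^s(x))\le0\iff\gamma(x)\le0.\tag{8}$$

By the first block of (8), $\hat h^s(x)=(h^s(z),F^s(h^s(z)))$ for some mapping $h^s:\mathbb R^n\to\mathbb R^n$. Since $\tilde F$ and $F^s$ are Lipschitz families and $\hat h^s$ is a bi-Lipschitz family, $h^s$ is a bi-Lipschitz family.

By the rest of (8), $h^s(z)\in\mathcal F(\mathbf F^s)$ iff $z\in Z$ and $\tilde F(z)\in\mathcal K$. Since $\tilde F=F^{s+1/k}$ on $O$, (7) shows that this is equivalent to $z\in\mathcal F(\mathbf F^{s+1/k})$. Thus $h^s$ maps $\mathcal F(\mathbf F^{s+1/k})$ onto $\mathcal F(\mathbf F^s)$, and it is the identity when $\mathbf F=\bar{\mathbf F}$. The family

$$h_{\mathbf F}:=\big(h^0\circ h^{1/k}\circ\dots\circ h^{1-1/k}\big)^{-1}$$

has the required properties. □

For problem (3), the theorem reads as follows.

**Corollary 3.1** *Let $\mathcal F(P)$ be nonempty and let $\mathbf F_P$ satisfy MFC. Then there exist $\delta,C>0$ and homeomorphisms $h_Q$ of $\mathbb R^n$, with $h_P$ the identity, such that the following hold for all $Q,Q'$ within $\mathscr D$-distance $\delta$ of $P$:*

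(i) *$h_Q(\mathcal F(P))=\mathcal F(Q)$, the mappings $h_Q$ and $h_Q^{-1}$ are $C$-Lipschitz, and*

$$\sup_z\|h_Q(z)-h_{Q'}(z)\|\le C\mathscr D(Q,Q');$$

(ii) *for each $z'\in\mathcal F(Q')$ there is a $C$-Lipschitz selection $Q\mapsto z(Q)\in\mathcal F(Q)$ with $z(Q')=z'$;*

(iii) *for all $z\in Z$,*

$$\operatorname{dist}(z,\mathcal F(Q))\le C\,\big\|\big(\min\{G_Q(z),H_Q(z)\},\ g_Q(z)_+\big)\big\|.$$

*Proof* Let $\delta$ be half of the radius given by Theorem 3.2 for $\bar{\mathbf F}=\mathbf F_P$, and put $h_Q:=h_{\mathbf F_Q}$. Part (i) is immediate. For Part (ii), take $z(Q):=h_Q(h_{Q'}^{-1}(z'))$.

Part (iii). Put $u:=\min\{G_Q(z),H_Q(z)\}$ and $u':=g_Q(z)_+$. Then $z$ is feasible for the datum $\mathbf F$ obtained by subtracting the constant $(u,u,u')$ from $F_Q^+$. If $\|(u,u')\|\le\delta$, the point $h_Q(h_{\mathbf F}^{-1}(z))\in\mathcal F(Q)$ is within $C\|(u,u')\|$ of $z$. Otherwise the estimate holds as soon as $C\ge\operatorname{diam}Z/\delta$. □

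Part (i) contains the Hausdorff estimate of [3, Proposition 3.1] for the present class of problems. Part (iii) is the uniform error bound that is assumed there.

### 3.3 Necessity of the Constraint Qualification

Without MFC, even a much weaker form of stability is lost.

**Theorem 3.3** *Suppose that $\bar{\mathbf F}$ does not satisfy MFC. Then, for every $\delta>0$, there are two piecewise affine data within distance $\delta$ of $\bar{\mathbf F}$ whose feasible sets have different Euler characteristics.*

*Proof* There are $\bar z\in\mathcal F(\bar{\mathbf F})$, a nonzero $\lambda\in\mathcal M(\bar y)$ with $\bar y:=\bar F(\bar z)$, and $p_l^\pm\in\partial\bar F_l^\pm(\bar z)$ such that $-A^T\lambda\in\mathcal N_Z(\bar z)$. Here $A$ has the rows $(p_l^+-p_l^-)^T$. Call $i$ *biactive* iff $\bar y_i^G=\bar y_i^H=0$.

*Step 1: Simplifying the datum.* On $Z+\mathcal B$, each convex part $\phi=\bar F_l^\pm$ is within $\epsilon$ of a maximum $\phi_\epsilon$ of finitely many of its affine minorants. Replace $\phi$ by

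$$\max\big\{\phi_\epsilon(z)-\epsilon,\ \ \phi(\bar z)+(p_l^\pm)^T(z-\bar z)\big\}.$$

The new datum is piecewise affine and within $2\epsilon$ of $\bar{\mathbf F}$. It satisfies $F(z)=\bar y+A(z-\bar z)$ near $\bar z$.

Next, whenever $i$ is biactive and exactly one of $\lambda_i^G,\lambda_i^H$ is zero, replace that zero by a small number with the sign of the other entry. Call the result $\lambda'$. Add $(A'-A)(z-\bar z)$ to $F^+$, where

$$A':=A+\lambda'(\lambda-\lambda')^TA/\|\lambda'\|^2.$$

Then $A'^T\lambda'=A^T\lambda$, and the change in the datum can be made arbitrarily small.

Rename $\lambda'$ as $\lambda$. Since $\lambda^T\bar y=0$, we have obtained a piecewise affine datum $\mathbf F$ within $\delta/3$ of $\bar{\mathbf F}$ such that

$$F(\bar z)=\bar y,\qquad\lambda^TF(z)\ge0\quad\text{for all }z\in Z\text{ near }\bar z.\tag{9}$$

For each biactive $i$, the numbers $\lambda_i^G,\lambda_i^H$ are now both positive, both negative or both zero. Let $\mu$ be the number of biactive indices of the first kind.

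*Step 2: A local computation.* Fix $\rho\in(0,\delta/3]$ such that $2\rho<|\bar y_l|$ whenever $\bar y_l\ne0$. For $\tau>0$, put

$$\Pi:=\{u:\|u\|_\infty\le\rho,\ \lambda^Tu\ge\tau\},\qquad\omega(y):=\chi\big(\mathcal K\cap(y+\Pi)\big).$$

We claim that there is $\tau_0>0$ such that, for $\tau\le\tau_0$ and $\|y-\bar y\|_\infty\le\tau_0$,

$$\omega(y)=\begin{cases}1,&\text{if }\lambda^Ty+\tau\le0,\\ 1-(-1)^\mu,&\text{if }\lambda^Ty+\tau>0.\end{cases}\tag{10}$$

Let $\tau_0\le\rho/2$. Then $\mathcal K\cap(y+[-\rho,\rho]^\nu)$ is a product, with one factor for each complementarity pair and one for each inequality. A biactive factor is a right angle whose arms have length at least $\rho/2$. Every other factor is a segment containing the corresponding part of $\bar y$. The set $\mathcal K\cap(y+\Pi)$ consists of the points $x$ of this product with $\lambda^Tx\ge t$, where $t:=\lambda^Ty+\tau$.

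The contribution of each factor to $\lambda^Tx$ vanishes at $\bar y$. It is nonpositive on the factor, except for the $\mu$ angles with positive multipliers. Contracting the other factors linearly to $\bar y$ does not decrease $\lambda^Tx$, so it is a deformation retraction of our set.

What remains lies in the product of $\mu$ angles. The coordinates $x_i^G-x_i^H$ identify this product with a box in $\mathbb R^\mu$ that contains $[-\rho/2,\rho/2]^\mu$. On the box, $\lambda^Tx$ is positively homogeneous and is positive away from the origin. For $t\le0$ our set is thus the whole box. For small $t>0$ it retracts radially onto the boundary of the box, which is a sphere of dimension $\mu-1$ and is empty if $\mu=0$. This proves (10).

*Step 3: A bump.* Choose $\varrho>0$ such that, on the cube $U:=\{z:\|z-\bar z\|_\infty\le\varrho\}$, we have $\|F-\bar y\|_\infty\le\tau_0/2$ and the inequality in (9) holds on $Z\cap U$. Put

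$$\beta(z):=\tau\big(1-\|z-\bar z\|_\infty/\varrho\big)_+,\qquad F':=F-\beta\lambda/\|\lambda\|^2.$$

The function $\beta/\tau$ is the difference of the piecewise affine convex functions $\max\{1,\|z-\bar z\|_\infty/\varrho\}$ and $\|z-\bar z\|_\infty/\varrho$. We can therefore fix $\tau\le\tau_0$ so small that $F'$ comes from a piecewise affine datum $\mathbf F'$ within $\delta/3$ of $\mathbf F$, and $\|F'-\bar y\|_\infty\le\tau_0$ on $U$.

Outside $U$ we have $F'=F$. On $Z\cap U$, the function $\lambda^TF+\tau$ is positive. The function $\lambda^TF'+\tau=\lambda^TF+\tau-\beta$ is positive there except at $\bar z$, where it is zero. By (10),

$$\omega(F'(z))-\omega(F(z))=(-1)^\mu\,\mathbf 1_{\{\bar z\}}(z),\quad\forall z\in Z.$$

The set $W:=\{(z,u)\in Z\times\Pi:F(z)+u\in\mathcal K\}$ and its analogue $W'$ for $F'$ are polyconvex. The first equality in (2) gives $\chi(W')-\chi(W)=(-1)^\mu\ne0$. By the second equality, there is $u\in\Pi$ at which the sections of $W$ and $W'$ have different Euler characteristics. These sections are the feasible sets of the data obtained by adding $u$ to $F^+$ and to $F'^+$. Both data are within $\delta$ of $\bar{\mathbf F}$. □

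Theorems 3.2 and 3.3 together give the following characterization.

**Corollary 3.2** *For a datum $\bar{\mathbf F}$, the following are equivalent:*

(i) *MFC holds;*

(ii) *the feasible sets of all sufficiently close data are homotopy equivalent;*

(iii) *the feasible sets of all sufficiently close data are the images of $\mathcal F(\bar{\mathbf F})$ under a bi-Lipschitz family.*

Necessity refers here to all nearby data. A particular model may generate only some of them, and it may then be stable without MFC. However, the data in Theorem 3.3 can be adjoined to any model as scenarios of $P$-probability zero, and they are then realized by Dirac measures. So no condition on $Z$ and $\mathbf F_P$ that is weaker than MFC can guarantee Corollary 3.1(i).

### 3.4 Stability of Optimal Value and Stationary Points

Let $\vartheta(Q)$ be the optimal value of (3), and let

$$\mathcal L(Q,a):=\{z\in\mathcal F(Q):f_Q(z)\le a\}.$$

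We call $z\in\mathcal F(Q)$ *C-stationary* iff the inclusion

$$0\in\lambda_0\big(\partial f_Q^+(z)-\partial f_Q^-(z)\big)+\sum_l\lambda_l\big(\partial F_{Q,l}^+(z)-\partial F_{Q,l}^-(z)\big)+\mathcal N_Z(z)\tag{11}$$

holds with $\lambda_0=1$ and some $\lambda\in\mathcal M(F_Q(z))$. We then call $f_Q(z)$ a *C-stationary value*. For differentiable convex parts this is the notion of [18]. Its role in the topology of lower level sets was established for smooth problems in [19].

**Theorem 3.4** *Let $\mathcal F(P)$ be nonempty and let $\mathbf F_P$ satisfy MFC.*

(i) *There is $C>0$ such that, for all $Q,Q'$ near $P$ and all $a$, the homeomorphism $h_{Q'}\circ h_Q^{-1}$ maps $\mathcal L(Q,a)$ into $\mathcal L(Q',a+C\mathscr D(Q,Q'))$. In particular, $|\vartheta(Q)-\vartheta(Q')|\le C\mathscr D(Q,Q')$.*

(ii) *If $a$ is not a C-stationary value for $P$, then $\mathcal L(Q,a')$ is bi-Lipschitz homeomorphic to $\mathcal L(P,a)$ for all $(Q,a')$ near $(P,a)$.*

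(iii) *Suppose that $a<b$ are not C-stationary values for $P$, and that $\mathcal L(P,a)$ and $\mathcal L(P,b)$ are not homeomorphic. Then, for every $Q$ near $P$, problem (3) has a C-stationary point with value in $[a,b]$. Every accumulation point of such points, as $\mathscr D(Q,P)\to0$, is C-stationary for $P$.*

*Proof* Part (i). By (C1), the functions $f_Q$ are equi-Lipschitz on $Z$ for $Q$ near $P$. By Corollary 3.1(i), $h_{Q'}\circ h_Q^{-1}$ moves points by at most a multiple of $\mathscr D(Q,Q')$. Finally, $|f_Q-f_{Q'}|\le2\mathscr D(Q,Q')$ on $Z$.

Part (ii). Append the inequality $f_P-a\le0$ to the constraints. A violation of MFC for the enlarged system is a solution of (11), for $Q=P$, with $(\lambda_0,\lambda)\ne0$, $\lambda_0\ge0$ and $\lambda_0(f_P(z)-a)=0$. The case $\lambda_0=0$ is excluded by MFC for $\mathbf F_P$. The case $\lambda_0>0$ is excluded by the choice of $a$. So Theorem 3.2 applies to the enlarged system.

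Part (iii). The mappings $\mathcal M$ and $\mathcal N_Z$ have closed graphs. Together with (C2), this shows that feasible solutions of (11) with $\lambda_0\ge0$, $\lambda\in\mathcal M(F_Q(z))$ and $\|(\lambda_0,\lambda)\|=1$ accumulate only at solutions of the same kind for $P$, as $\mathscr D(Q,P)\to0$. By MFC, these limits have $\lambda_0>0$. This proves the last assertion. It also shows that $\mathbf F_Q$ satisfies MFC for $Q$ near $P$.

For $Q$ near $P$, Part (ii) shows that $\mathcal L(Q,a)$ and $\mathcal L(Q,b)$ are not homeomorphic. Suppose that $[a,b]$ contains no C-stationary value for $Q$. Then Part (ii), applied at $Q$, shows that the homeomorphism type of $\mathcal L(Q,\cdot)$ is locally constant on $[a,b]$. It is therefore constant, which is a contradiction. □

Results such as [3, Theorem 3.2] identify the limits of stationary points that are assumed to exist. Part (iii) supplies existence. For example, it applies to a mountain pass at which two components of a lower level set merge.

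## 4 Empirical Probability Measure

Let $\xi^1,\xi^2,\dots$ be independent with law $P$, and let $Q^N$ be the empirical measure of the first $N$ of them. Problem (3) with $Q=Q^N$ is the SAA problem.

**Theorem 4.1** *Let $\mathcal F(P)$ be nonempty and let $\mathbf F_P$ satisfy MFC. There is a constant $C$, independent of $N$ and of the sample, such that the following hold for every sufficiently small $\epsilon>0$:*

(i) *with probability one, for all large $N$ there is a $C$-bi-Lipschitz homeomorphism of $\mathbb R^n$ that maps $\mathcal F(P)$ onto $\mathcal F(Q^N)$ and moves no point by more than $C\epsilon$;*

(ii) *if, for each $z$, the convex parts have moment generating functions that are finite near zero, then there are $C(\epsilon),\beta(\epsilon)>0$ such that, for every $N$, such a homeomorphism exists on an event of probability at least $1-C(\epsilon)e^{-N\beta(\epsilon)}$.*

*Proof* Take $\delta$ and $C$ from Corollary 3.1, and let $\epsilon\le\delta$. The homeomorphism exists whenever $\mathscr D(Q^N,P)\le\epsilon$.

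There are a finite set $S\subset\mathbb R^n$ and $\epsilon'>0$ such that $\mathscr D(Q,P)\le\epsilon$ whenever $|\phi_Q-\phi_P|\le\epsilon'$ on $S$ for all convex parts $\phi$. Otherwise, by exhausting a countable dense set and letting $\epsilon'\to0$, we would obtain a sequence that contradicts (C1).

Only finitely many sample means are thus involved. Part (i) follows from the strong law of large numbers, and Part (ii) from the Cramér–Chernoff bound. □

The next example shows that the uniform error bound of [3] cannot replace MFC, even for linear data.

**Example 4.1** Let $\xi$ be uniform on $[-1/2,1/2]$, and let

$$Z:=\{z\in\mathbb R^3:z_1,z_2,z_3\ge-1,\ z_1+z_2\le1,\ z_3\le2\}.$$

Minimize $z_1-z_2+2z_3$ over $Z$ subject to

$$0\le z_1\perp z_2\ge0,\qquad0\le z_3\perp z_1+z_2-z_3+\mu\ge0,$$

where $\mu:=\mathbb E_Q[\xi]\in[-1/2,1/2]$.

The feasible set is the union of four polyhedra, one for each choice of the vanishing member of each pair. All four are nonempty for every such $\mu$, and their coefficient matrices do not depend on $\mu$. Given $z\in Z$, choose the polyhedron on which the smaller member of each pair at $z$ vanishes. Hoffman's bound [20] for this polyhedron gives the error bound of Corollary 3.1(iii), uniformly in $Q$. On the other hand, MFC fails for $P$ at the origin, because $\nabla G_1+\nabla H_1-\nabla G_2-\nabla H_2=0$.

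Let $s$ and $t$ be the differences between the first and second members of the two pairs. In these coordinates the feasible set is

$$\{(s,t):|t|=|s|+\mu,\ |s|\le1\},$$

and the objective is $s+2t_+$. For $\mu=0$ this set is a cross. Its only local minimizer is $(-1,-1)$, with value $-1$. For $\mu\ne0$ the set has two components. The objective is positive on one of them, namely on $\{t>0\}$ if $\mu>0$ and on $\{s>0\}$ if $\mu<0$. Hence, with probability one and for every $N$, the SAA problem has a local minimizer of positive value that no feasible path joins to a global minimizer.

## 5 Conclusions

For one stage SMPECs with DC integrands on a compact convex set with nonempty interior, a single first order condition on the true problem makes the feasible set mapping Lipschitz trivial over a neighborhood in the space of probability measures. Convergence of derivatives is not needed, and the constants do not depend on the number of scenarios. When all small perturbations of the convex parts are admitted, the condition is also necessary.

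Some questions remain open. The constants in Theorem 3.1 come from a compactness argument, and explicit bounds would be useful for sample size estimates. Condition (4) depends on the chosen DC decomposition, so a particular model may admit a weaker criterion adapted to its own perturbations. Finally, our argument does not cover variational inequalities over general convex sets.
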